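# Three Clients Are Enough: Lower Bounds for Non-Convex Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning without channel knowledge, the server receives a randomly weighted sum of local gradients. Zhu et al. replace the weights by their mean, appealing to channel hardening. They obtain a non-convex rate in which fading does not appear: without other noise, $O(\varepsilon^{-2})$ rounds give a gradient of norm $\varepsilon$. We prove lower bounds for the actual channel that hold for every server algorithm, even with exact local gradients and no thermal noise.

1. With $N\ge3$ clients, order $\varepsilon^{-3}/N$ rounds are needed, however smooth the losses are. For infinitely smooth losses the exponent 3 is optimal.
2. If the first $p$ derivatives are Lipschitz, the exponent for fixed $N$ lies between $3+1/p-2/(N-1)$ and $3+1/p$.
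3. With Lipschitz gradients, the fading-free rate is attainable by one client and is lost with three. It returns only when the number of clients is proportional to the number of rounds.

## I. Introduction

Federated learning trains a shared model by repeatedly aggregating updates computed on private data [2]. When clients transmit analog signals simultaneously, the wireless channel performs the aggregation. If the channel is not estimated, each update is multiplied by an unknown gain [3].

Zhu, Das, Xie, Pappas and Yang [1] argue that these gains become harmless in a large network. After a concentration estimate, they substitute the mean gain for the true gains, and conclude that instantaneous power control can be dropped. Their non-convex bound [1, Theorem 3] has no fading term. The usual analysis of stochastic gradient descent (SGD) [4] does have one, and gives $O(\varepsilon^{-2}+\varepsilon^{-4}/N)$ rounds.

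A better server might avoid this cost, because fading is a very restricted kind of noise. It never leaves the span of the $N$ local gradients, and near a stationary point it is large in at most $N-1$ directions. This raises a question: *can any processing at the server recover the fading-free rate?* We show that none can, once there are three clients.

Earlier converses do not settle this question. Those in [5], [6] concern convex problems and additive receiver noise. For non-convex problems, Arjevani et al. prove $\Omega(\varepsilon^{-4})$ for Lipschitz gradients [7] and $\Omega(\varepsilon^{-3})$ under smoothness of any order [8]. Both results build on the chain of Carmon et al. [9] and use specially designed noise that erases the next coordinate of the chain. For exact oracles, gradient descent has recently been proved optimal in fixed dimension $d\ge7$ [10] (see also [11]), although it is not optimal in the plane [12]. Three clients supply only a plane of additive noise.

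Our contributions are as follows.

- We construct infinitely smooth losses on which three clients need $\Omega(\varepsilon^{-3})$ rounds. The construction makes $\Theta(1/\varepsilon)$ hidden binary decisions in one noisy plane and stores them in the other coordinates. The unknown overall gain conceals whether the stored decisions are right.
- For finite smoothness, a second construction approaches the exponent of the best known algorithms to within $2/(N-1)$.
- We determine, up to constants, how many clients the rate of [1] requires.

Several ingredients are borrowed. Paths hidden in a sloping background appear in [12], [13]. The first instance encodes a noisy version of the LeadingOnes problem [14], and the second uses a chain with random directions as in [9]. The upper bound uses the extrapolated momentum of [15], [16]; we only track its dependence on $N$.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\langle w\rangle=(1+\|w\|^2)^{1/2}$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Positive constants $c,C$ may change between lines. They depend only on the fading law and the integers $p,r$ introduced below.

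## II. System Model

### A. Setting

Client $n$ has a loss $f_n:\mathbb R^d\to\mathbb R$, and the objective is $f=N^{-1}\sum_n f_n$. For an integer $p\ge1$, the class $\mathcal F_p$ contains the instances, in any dimension, for which

$$f(0)-\inf f\le1,\qquad \|\nabla f_n\|\le1,\qquad \nabla^kf_n\text{ is 1-Lipschitz for }1\le k\le p .$$

Instances in $\mathcal F_1$ satisfy the non-convex assumptions of [1] with unit constants.

### B. Analog Over-the-Air Model Training

In round $t$ the server broadcasts $w_t$ and receives

$$g_t=\frac1N\sum_{n=1}^Nc_{n,t}\nabla f_n(w_t).\tag{1}$$

The gains are unobserved and i.i.d., with known law, mean $\mu_c>0$ and finite variance $\sigma_c^2$. The server may choose each query $w_t$, and its output $\hat w$, by any randomized rule using all past observations.

**Remark 1.** This is the model of [1] with one full-batch local step. Our lower bounds persist under thermal noise, since the server could add that noise itself. With two or more local steps, the bound in [1, Theorem 3] exceeds the assumed bound on the squared gradient, so one step is its informative case.

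### C. Performance Metric

Let $T_p(N,\varepsilon)$ be the least number of rounds in which a server can guarantee

$$\mathbb P(\|\nabla f(\hat w)\|\le\varepsilon)\ge3/4$$

throughout $\mathcal F_p$. The metric of [1] is $R_N^{(T)}=T^{-1}\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2$. Taking $\hat w$ to be a uniformly random iterate shows that, if $T<T_p(N,\varepsilon)$, then $R_N^{(T)}\ge\varepsilon^2/4$ on some instance.

## III. Analysis

This section states the results. The proofs are in the Appendix.

### A. What Fading Conceals

Discrete gains can sometimes be decoded from (1), so some regularity is required.

**Assumption 1 (Regular fading).** There are an integer $q\ge1$ and a constant $\kappa$ such that the sum $Z$ of $q$ gains satisfies, for all real $a$,

$$H^2(Z,Z+a)\le\kappa a^2,\qquad H^2(Z,e^aZ)\le\kappa a^2 .$$

Finite Fisher information for location and for scale suffices. Thus $q=1$ works for Gaussian gains, log-normal gains, and Nakagami gains with shape above 1. Rayleigh gains have finite scale information. They admit $q=3$, because a sum of three independent variables with densities of bounded variation has finite location information [17, Proposition 4.1].

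Write $w=(x,y)$ with $x\in\mathbb R^r$. Call a smooth $f$ *admissible* if $f(0)-\inf f\le1$ and $\|\nabla^kf\|\le1/(4r+4)$ for $1\le k\le p+1$.

**Lemma 1.** *Let Assumption 1 hold and let $N\ge(r+1)q$. Every smooth $f$ can be written as an average of $N$ client losses with the following properties.*

1. *If $f$ is admissible, the instance belongs to $\mathcal F_p$.*
2. *The law of (1) at $w$ depends only on $(a,b)=(\nabla_xf(w),\nabla_yf(w))$. Denote it by $Q(a,b)$. For $\|a\|,\|a'\|\le1$ and $|\lambda|\le2$,*

$$H^2\big(Q(a,b),Q(a',e^\lambda b)\big)\le CN\big(\|a-a'\|^2+\lambda^2\big).\tag{2}$$

*Proof:* See Appendix A.

Fading therefore conceals small changes in $\nabla_xf$ and in the length of $\nabla_yf$. The line spanned by $\nabla_yf$ is observed exactly, and our constructions must allow for this.

### B. Convergence Rate

**Theorem 1.** *Under Assumption 1, for every $p\ge1$ and $3q\le N\le c\varepsilon^{-2}$,*

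$$T_p(N,\varepsilon)\ge\frac{c}{N\varepsilon^{3}} .$$

*The hard instances have dimension $O(1/\varepsilon)$, and their derivatives of every positive order are bounded independently of $\varepsilon$ and $N$.*

*Proof:* See Appendix C.

**Theorem 2.** *Under Assumption 1, let $p\ge1$, $r\ge2$ and $N\ge(r+1)q$. For $\varepsilon\le c$,*

$$T_p(N,\varepsilon)\ge c\,\varepsilon^{-1-1/p}\Big(1+\frac1{N\varepsilon^2}\Big)^{1-1/r}.$$

*Proof:* See Appendix D.

The next result limits how much stronger these bounds could be.

**Theorem 3.** *For $\varepsilon\le1$,*

$$T_p(1,\varepsilon)\le C\varepsilon^{-2},\qquad T_p(N,\varepsilon)\le C\Big(\varepsilon^{-2}+\frac{\varepsilon^{-3-1/p}}N\Big).$$

*Proof:* See Appendix E.

**Remark 2.** For Rayleigh fading, Theorems 1 and 2 also hold with $q=1$, at the cost of a factor $\log(1/\varepsilon)$; see Appendix A. The exponents below therefore apply to Rayleigh fading as well.

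### C. Effects of Scaling Up

*1) The exponent for a fixed network.* Suppose $q=1$ and fix $N\ge3$. Taking $r=N-1$ shows that the exponent of $1/\varepsilon$ in $T_p$ lies between

$$\max\Big\{3,\ 3+\frac1p-\frac2{N-1}\Big\}\qquad\text{and}\qquad3+\frac1p .$$

The table lists these lower bounds, rounded down.

| | $N=3$ | $N=5$ | $N=10$ | $N=100$ | Upper bound |
|---|---|---|---|---|---|
| $p=1$ | 3 | 3.5 | 3.77 | 3.97 | 4 |
| $p=2$ | 3 | 3 | 3.27 | 3.47 | 3.5 |
| $p=10$ | 3 | 3 | 3 | 3.07 | 3.1 |

For one client the exponent is at most 2. Adding two clients thus makes the worst case polynomially harder.

*2) Infinitely smooth losses.* Here the exponents match.

**Corollary 1.** *There are constants $L_1,L_2,\dots$ with the following property. Under Assumption 1, consider the instances with $f(0)-\inf f\le1$ and $\|\nabla^kf_n\|\le L_k$ for all $k\ge1$. For every fixed $N\ge3q$, their round complexity is $\varepsilon^{-3+o(1)}$.*

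*Proof:* Take the derivative bounds of the instances in Theorem 1 with $p=1$. For every $p$, a constant multiple of this class lies in $\mathcal F_p$, so Theorem 3 applies. ∎

*3) The onset of channel hardening.* Solving Theorem 2 for $\varepsilon$ gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 2, for every server and every $T$, some instance in $\mathcal F_1$ has*

$$R_N^{(T)}\ge\frac cT\Big(\frac TN\Big)^{(r-1)/(2r-1)} .$$

Tuned SGD attains $R_N^{(T)}\le(C/T)(1+\sqrt{T/N})$ [4]. Hence, for $N\ge3q$, the rate $O(1/T)$ of [1, Theorem 3] is attainable on the actual channel **if and only if $N=\Omega(T)$**.

### D. Is Channel Knowledge Necessary?

Ideal channel inversion makes (1) an exact gradient, so $O(\varepsilon^{-2})$ rounds suffice. Knowledge at the receiver alone also helps. If the gains have a density, $N$ rounds at one point determine all local gradients, which gives $O(N\varepsilon^{-2})$ rounds. For fixed $N\ge3q$, either form of channel knowledge lowers the exponent to at most 2, which no server update rule can do without it.

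## IV. Conclusion

Unknown fading alone changes the convergence exponent of non-convex over-the-air learning, and three clients suffice for this. The exponent is exactly 3 for infinitely smooth losses. For Lipschitz gradients it tends to 4 as the fixed number of clients increases.

We do not resolve $N=2$. For finite $p$ and $N$, our exponents differ by $\min\{1/p,\,2/(N-1)\}$ when $q=1$. The lower bounds concern the transmission rule (1), and do not cover pilots, scheduling or coding at the clients.

## V. Appendix

Both constructions use the smooth step $S$. It equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, and in between

$$S(a)=\frac{e^{-1/a}}{e^{-1/a}+e^{-1/(1-a)}} .$$

On $(0,1)$, differentiation gives

$$S'=S(1-S)\big(a^{-2}+(1-a)^{-2}\big)\ge8S(1-S).\tag{3}$$

The derivatives of $\langle\cdot\rangle$ of each positive order are bounded independently of the dimension.

### A. Proof of Lemma 1

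Put $m=\lfloor N/((r+1)q)\rfloor$ and $\nu=N/(mq)\le2r+2$. Form groups $0,\dots,r$ of $mq$ clients each, and assign losses as follows:

- Group $i\ge1$ has loss $x_i/(2r)$.
- Group 0 has loss $\nu f-\sum_i x_i/(2r)$.
- Any remaining clients have loss 0.

The average is $f$, and the first claim is immediate.

Let $Z_i$ be the sum of the gains in group $i$, and let $\mathbf Z=(Z_1,\dots,Z_r)$. Then

$$Ng=\Big(Z_0\big(\nu a-\tfrac{\mathbf 1}{2r}\big)+\tfrac{\mathbf Z}{2r},\ \ \nu Z_0b\Big).$$

Replacing $(a,b)$ by $(a',e^\lambda b)$ has the same effect as replacing $(Z_0,\mathbf Z)$ by $(e^\lambda Z_0,\mathbf Z+Z_0\Delta)$, where

$$\Delta=(2r\nu a'-\mathbf 1)-e^\lambda(2r\nu a-\mathbf 1),\qquad\|\Delta\|\le C(\|a-a'\|+|\lambda|).$$

Each $Z_i$ is a sum of $m$ independent copies of $Z$. Scale each copy by $e^\lambda$, or shift each by $s/m$. Subadditivity of $H^2$ and data processing then give

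$$H^2(Z_0,e^\lambda Z_0)\le m\kappa\lambda^2,\qquad H^2(Z_i,Z_i+s)\le\kappa s^2/m .$$

By the triangle inequality for $H$, the left side of (2) is at most $2m\kappa\lambda^2+2\kappa\|\Delta\|^2\,\mathbb EZ_0^2/m$. Since $\mathbb EZ_0^2\le Cm^2$, the claim follows. ∎

For Remark 2, the square root of a Rayleigh density is $O(\sqrt x)$ near zero, with derivative $O(x^{-1/2})$. Splitting the Hellinger integral at $2|s|$ gives $H^2(Z,Z+s)\le Cs^2\log(e+1/|s|)$ for a single gain. The proofs below apply (2) with perturbation bounds of order at least $\varepsilon$. They therefore hold with $N\log(1/\varepsilon)$ in place of the factor $N$ in (2).

### B. A Change-of-Measure Lemma

The following is a form of the Hellinger chain rule (cf. [18]).

**Lemma 2.** *Let $\theta$ be random. A server makes a bounded number of adaptive queries, either to an oracle $Q_\theta$ or to a reference oracle $Q_0$ that does not depend on $\theta$. Suppose that in the reference run*

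$$\mathbb E_0\sum_tH^2\big(Q_\theta(w_t),Q_0(w_t)\big)\le s .$$

*Then every event $\mathcal E$ determined by $\theta$ and the run satisfies $\mathbb P(\mathcal E)\le\mathbb P_0(\mathcal E)+3s^{1/3}$.*

*Proof:* Fix $\theta$ and the server's seed. Cut the run just before a query that would raise the accumulated $H^2$ above $\eta$.

The two cut runs have Hellinger affinity at least $1-\eta$. This follows by induction on the number of rounds: if the first query contributes $a\le\eta$, the affinity is at least $(1-a)(1-\eta+a)\ge1-\eta$. Their total variation distance is therefore at most $\sqrt{2\eta}$.

The event "$\mathcal E$ occurs or the run is cut" is determined by the cut run. Averaging and using Markov's inequality gives

$$\mathbb P(\mathcal E)\le\mathbb P_0(\mathcal E)+s/\eta+\sqrt{2\eta}.$$

Take $\eta=s^{2/3}$. ∎

### C. Proof of Theorem 1

We build a known valley shaped like a binary tree of depth $J$. A hidden string $\theta\in\{\pm1\}^J$ tilts its floor toward one leaf.

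**Step 1: the valley.** Write $w=(\xi,z,y)$ with $x=(\xi,z)\in\mathbb R^2$ and $y\in\mathbb R^J$. Define outer walls, a central barrier, and their sum:

$$U(a)=5S(|a|-3),\qquad B(a)=5S(2-|a|),\qquad W=U+B .$$

Stage $i\in\{1,\dots,J\}$ is the region where $\tau=\xi-4i\in[0,4]$. In it, put

$$\phi=\tfrac\pi2S(\tau-3),\qquad u=z\cos\phi+y_i\sin\phi,\qquad v=-z\sin\phi+y_i\cos\phi,$$

$$h=U(u)+S(\tau-1)B(u)+U(v)+\sum_{l<i}W(y_l)+\sum_{l>i}U(y_l).$$

Thus a barrier first splits the $z$-axis, and a quarter turn then moves the split into the coordinate $y_i$. Outside the stages, set

$$h=\begin{cases}5S(-\xi-3)+U(z)+\sum_lU(y_l),&\xi\le4,\\[2pt]5S(\xi-4J-4)+U(z)+\sum_lW(y_l),&\xi\ge4J+4.\end{cases}$$

The formulas join smoothly because $S$ is flat at 0 and 1.

On $\Omega=\{h<5\}$ we have $-4<\xi<4J+5$, and every argument of $U$ or $W$ lies in $(-4,4)$. Call stage $l$ *completed* if $\xi\ge4l+4$. On $\Omega$, completed stages have $|y_l|>1$, and $|u|>1$ whenever $\tau\ge2$.

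In stage $i$ let $V=\partial_\xi+\phi'(z\partial_{y_i}-y_i\partial_z)$, and elsewhere let $V=\partial_\xi$. This vector field preserves $u$ and $v$, is bounded on $\Omega$, and satisfies $V\cdot w=\xi$. Within a stage,

$$V\cdot\nabla h=S'(\tau-1)B(u)\ge0.\tag{4}$$

Also $V\cdot\nabla h\ge0$ after the last stage.

**Step 2: the tilt.** Let $D(a)=\int_{-\infty}^aS$, and put

$$M_0(\zeta)=\frac1{1+9^{\zeta-5/2}},\qquad M(\tau,\zeta)=(1-S(\tau-2))M_0(\zeta)+S(\tau-2)\mathbf 1\{\zeta<0\}.$$

Note that $M_0(2)=3/4$ and $M_0(3)=1/4$. Define $P$ on $\Omega$ by the first applicable rule:

- If some completed stage has $\theta_ly_l<0$, take the least such $l$ and set $P=-\xi+2D(\xi-4l)$.
- In stage $i$, set $P=-\xi+2D(\tau)M(\tau,\zeta)$, where $\zeta=\theta_iu$.
- Otherwise set $P=-\xi$.

The function $P$ is smooth on $\Omega$, its derivatives of each positive order are bounded, and $|P|\le CJ$. Moreover, **$P$ is locally independent of $y$**. Indeed, $u=z$ when $\tau\le3$, and $M$ is a locally constant indicator when $\tau\ge3$.

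Let $\delta=c_0/J$ for a small absolute constant $c_0$, and let $\psi(a)=\int_0^aS(4-s)\,ds$. Define

$$F=\psi(h)+\delta\,S(2-h)\,P+\delta\,S(h-2)\,\langle w\rangle,\tag{5}$$

with the middle term equal to zero outside $\Omega$. Then $F(0)=0$ and $F\ge-1$.

On $\Omega$, $h$ is locally a sum of one-variable terms in distinct coordinates and one three-variable term, all with bounded derivatives. Its derivatives of each order $k\ge2$ are therefore bounded independently of $J$. Each one-variable term $g$ is nonnegative with bounded second derivative, so $g'^2\le Cg$. Hence $\nabla h$ is also bounded on $\Omega$.

Finally, $\delta|P|$ and $\delta\langle w\rangle$ are at most $Cc_0$ on $\Omega$, and $F$ equals a constant plus $\delta\langle w\rangle$ where $h\ge4$. Thus each derivative of $F$ of positive order is bounded independently of $J$.

**Step 3: small gradients reveal $\theta$.** We prove that

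$$\|\nabla F(w)\|\ge c\delta\quad\text{unless }\theta_ly_l>0\text{ for all }l.\tag{6}$$

*Case $h\ge3$.* Here $\nabla F=\psi'(h)\nabla h+\delta w/\langle w\rangle$. Also $\|w\|\ge3$, because $h$ vanishes on the ball of radius 3. If $h\ge4$ or $\xi\le4$, then $\psi'(h)\,w\cdot\nabla h\ge0$, and the derivative along $w$ gives (6).

Otherwise let $i$ be the current stage, or $J$ after the last stage. Set

$$a=\xi V+\sum_{l>i}y_l\partial_{y_l},\qquad \rho^2=\xi^2+\sum_{l>i}y_l^2 .$$

Then $a\cdot\nabla h\ge0$, $a\cdot w=\rho^2$ and $\|a\|\le C\rho$. Also $\langle w\rangle^2\le1+\rho^2+16(i+1)\le C\rho^2$. The derivative along $a$ gives (6).

*Case $1\le h\le3$.* The supports of $U$ and $B$ are disjoint, so $h$ has at most $J+2$ nonzero terms. Each is 5 times either one step or a product of two steps. Since the term is at most 3, one of its steps is at most $\sqrt{3/5}$. By (3), the derivative in that step's variable is at least the term itself in absolute value.

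These variables give orthonormal directions, and along each only that term changes. (The step $S(\tau-1)$ is selected only when $\tau<2$, before the rotation.) Hence $\|\nabla h\|\ge h/\sqrt{J+2}$.

For small $c_0$, differentiating (5) gives $\nabla F=\Lambda\nabla h+O(\delta)$ with $\Lambda\in[1/2,3/2]$. Therefore $\|\nabla F\|\ge1/(2\sqrt{J+2})-C\delta\ge\delta$.

*Case $h\le1$.* Here $\nabla F=\nabla h+\delta\nabla P$. If $\xi\le4$, then $\partial_\xi F\le-\delta$. If a completed stage has the wrong sign, then $V\cdot\nabla F\ge\delta$. It remains to treat a stage $i$ whose predecessors all have the right sign. There

$$V\cdot\nabla P=-1+2S(\tau)M+2D(\tau)\,\partial_\tau M .$$

Suppose that either $1\le\tau\le2$ and $\zeta\le2$, or $\tau\ge2$ and $\zeta<0$. Then $M\ge3/4$ and $\partial_\tau M\ge0$, so (4) gives $V\cdot\nabla F\ge\delta/2$.

At all other points, $V\cdot\nabla h=0$, $M=(1-S(\tau-2))M_0(\zeta)$ and $\partial_\tau M\le0$. There are two possibilities.

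- If $S(\tau)M\le1/4$, then $V\cdot\nabla F\le-\delta/2$.
- If $S(\tau)M>1/4$, then $D(\tau)\ge c$, $1-S(\tau-2)>1/4$, $u=z$ and $-4<\zeta<3$. Hence $\theta_i\partial_zP\le-c$. Since $\tau<1$ or $\zeta>0$, we also have $\theta_i\partial_zh=U'(\zeta)+S(\tau-1)B'(\zeta)\le0$. Thus $\theta_i\partial_zF\le-c\delta$.

This proves (6).

Take $f=c_1F$, with $c_1$ small enough for admissibility, and apply Lemma 1 with $r=2$. Choose $J=\lfloor c_2/\varepsilon\rfloor$ with $c_2$ small. Then $\delta\asymp\varepsilon$, and every successful output has $\operatorname{sign}y=\theta$.

**Step 4: each decision costs $\Omega(1/(N\varepsilon^2))$ rounds.** Let $\theta$ be uniform. Let $k(w)$ be the length of the common prefix of $\operatorname{sign}y$ and $\theta$, where $\operatorname{sign}0=1$.

Fix $0\le j<J$ and condition on $\theta_1,\dots,\theta_j$. Call a query *deep* if $k(w)\ge j$. This property does not depend on the remaining signs.

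Define a reference function $F_j$ by (5), replacing $P$ by

$$P_j=-\xi+2D(\xi-4j-4)$$

at deep points with $\xi\ge4j+4$. Then $F_j$ depends only on $\theta_1,\dots,\theta_j$.

At a modified point, let $l$ be the first wrong completed stage, or the current stage if there is none. Use $l=J+1$ if all stages are completed correctly. Then $j+1\le l\le k(w)+1$, $P=\xi-8l+O(1)$ and $P_j=\xi-8(j+1)+O(1)$. Consequently,

$$|P-P_j|+\|\nabla P-\nabla P_j\|\le C(1+k(w)-j).$$

The functions $F$ and $F_j$ coincide where $h\ge2$. Where $h\le2$, local independence of $y$ gives

$$\nabla_yF=\big(1-\delta S'(2-h)P\big)\nabla_yh,$$

and the same formula holds for $F_j$ with $P_j$. Both scalar factors lie in $[1/2,3/2]$, so the two $y$-gradients are exactly parallel.

By Lemma 1, a deep query has $H^2\le CN\varepsilon^2(1+k(w)-j)^2$, and any other query has $H^2=0$. In the reference run the remaining signs are independent of the queries. The conditional mean of $(1+k(w)-j)^2$ at a deep query is therefore at most 6.

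Stop the run at its $n$-th deep query, where $n=\lfloor c_3/(N\varepsilon^2)\rfloor\ge1$. Let $\mathcal E$ be the event that one of the following happens:

- The server finishes successfully with fewer than $n$ deep queries.
- It makes $n$ deep queries, and fewer than half of them have $k(w)=j$.

Given the reference run, $\mathcal E$ can hold for at most one value of $\theta_{j+1}$. Hence $\mathbb P_0(\mathcal E)\le1/2$. For small $c_3$, Lemma 2 gives $\mathbb P(\mathcal E)\le0.6$.

A server with success probability $3/4$ therefore makes at least $n/2$ queries with $k(w)=j$, with probability at least $0.15$. These sets of queries are disjoint for different $j$. Summing expectations gives

$$T\ge0.075\,Jn\ge\frac c{N\varepsilon^3}.\qquad∎$$

### D. Proof of Theorem 2

We build $J$ locks. The key to lock $j$ is revealed only near a hidden point $u_j\in\mathbb R^r$, and fading conceals the slope leading to that point.

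**Step 1: construction.** Let $\ell\ge1$ and write $\xi=x_1$. For $1\le j\le J$, independently draw $u_j$ uniformly from the ball of radius $\ell$ about $10\ell j e_1$, and $v_j$ uniformly from the unit sphere of $\mathbb R^{d_0}$. Set $u_0=0$ and $u_{J+1}=10\ell(J+1)e_1$.

The variable $y$ has blocks $y_1,\dots,y_J\in\mathbb R^{d_0}$. Define

$$s_j=2v_j\cdot y_j-\langle y_j\rangle,\qquad B_j(x)=S(2-\|x-u_j\|^2),$$

$$\gamma(\xi)=\sum_{j=0}^J(u_{j+1}-u_j)\,S(\xi/\ell-10j-4),$$

$$\lambda_j(\xi)=\tfrac12S(\xi/\ell-10j+2)+\tfrac12S(\xi/\ell-10j-1),\qquad\Pi_j(\xi)=\int_{-\infty}^\xi(\lambda_j-\lambda_{j+1}),$$

$$\alpha(s)=\int_{-\infty}^sS(a+3)S(2-a)\,da,\qquad\beta(s)=\int_{-\infty}^sS(a)S(\ell+2-a)\,da .$$

We have $0\le\Pi_j\le10\ell$, $0\le\alpha\le5$ and $0\le\beta\le\ell+2$. Also $\alpha'=1$ on $[-2,1]$, and $\beta'=1$ on $[1,\ell+1]$.

With $s_0=1$ and $s_{J+1}=0$, let

$$\begin{aligned}F={}&\langle x-\gamma(\xi)\rangle+A\int_0^\xi(2\lambda_1-1)\\&+\sum_{j=1}^J\Big[\tfrac12\langle y_j\rangle-\beta(s_j)-2A\,\Pi_j(\xi)\,S\Big(\frac{s_j-1}\ell\Big)\Big]\\&-\sum_{j=1}^J\alpha(s_j)\big[S(s_{j-1})B_j(x)+S(s_{j+1})\big].\end{aligned}$$

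The $B_j$ have disjoint supports and $\|\gamma'\|\le C$. We can therefore choose an absolute constant $A$ such that $A-1$ bounds the combined $x$-gradients of $\langle x-\gamma(\xi)\rangle$ and the last line.

Each block $y_j$ occurs in boundedly many terms. Near any point, boundedly many terms depend on $x$. The size of $\Pi_j$ is offset by the factor $1/\ell$ obtained on differentiating its multiplier. Hence

$$F(0)-\inf F\le CJ\ell,\qquad\|\nabla F\|\le C\sqrt J,\qquad\|\nabla^kF\|\le C\quad(2\le k\le p+1).\tag{7}$$

**Step 2: small gradients require every lock to be open.** Suppose $\|\nabla F\|\le1/10$. Regarded as a function of separate variables $s_j$, the formula for $F$ is nonincreasing in each. With $a_j=-\partial F/\partial s_j\ge0$,

$$\nabla_{y_j}F=-a_j\Big(2v_j-\frac{y_j}{\langle y_j\rangle}\Big)+\frac{y_j}{2\langle y_j\rangle}.$$

Its inner product with $v_j$ is at most $1/2-a_j$. Thus $a_j<1$, which excludes $s_j\in[1,\ell+1]$.

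Its inner product with $y_j$ equals

$$-a_j\Big(s_j+\frac1{\langle y_j\rangle}\Big)+\frac{\|y_j\|^2}{2\langle y_j\rangle}.$$

If $s_j\le-2$, then $\|y_j\|\ge1/3$, and this expression forces $\|\nabla F\|>1/10$. So each lock is either *closed*, meaning $-2<s_j<1$, or *open*, meaning $s_j>\ell+1$.

A closed lock $j$ followed by an open lock would have $a_j\ge\alpha'(s_j)S(s_{j+1})=1$. The open locks therefore form an initial segment.

Suppose that $j$ is the first closed lock. The terms containing $A$ then contribute exactly $A(2\lambda_j-1)e_1$ to $\nabla_xF$. By the choice of $A$, we must have $|\xi-10\ell j|<2\ell$.

In that region $\gamma=u_j$, and every $B_i$ with $i\ne j$ vanishes. Both $(2\lambda_j-1)e_1$ and $-\nabla B_j$ have nonnegative inner product with $x-u_j$. Thus

$$\|\nabla_xF\|\ge\frac{\|x-u_j\|}{\langle x-u_j\rangle}.$$

It follows that $\|x-u_j\|\le1$. But then $a_j\ge\alpha'(s_j)S(s_{j-1})B_j(x)=1$, a contradiction. All locks are therefore open.

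**Step 3: scaling.** Set

$$n=\Big\lfloor\frac{c_1}{N\varepsilon^2}\Big\rfloor,\qquad\ell=\sqrt2\,\big(10(n+1)\big)^{1/r},\qquad J=\Big\lfloor\frac{c_2\,\varepsilon^{-1-1/p}}\ell\Big\rfloor,$$

$$\rho=(C_1\varepsilon)^{1/p},\qquad f(w)=20\varepsilon\rho\,F(w/\rho).$$

Choose $C_1$ large and then $c_2$ small. For small $\varepsilon$ we have $\rho\le1$, and $J\ge1$ because $r\ge2$. By (7), $f$ is admissible, and we distribute it using Lemma 1. From now on, queries are expressed in the coordinates of $F$. By Step 2, a successful output has $s_J>0$.

**Step 4: the server must visit every target.** A query *hits* $u_j$ if $\|x-u_j\|^2<2$. Let $j_t$ be the largest $j\le J$ such that $u_1,\dots,u_j$ have all been hit up to and including query $t$. Let $F^{[j]}$ be $F$ with $s_i$ replaced by the constant $-3$ for all $i>j$.

If $s_i<0$ at query $t$ for all $j_t<i\le J$, then $\nabla F=\nabla F^{[j_t]}$ there. Indeed, for $j_t<J$ the bump $B_{j_t+1}$ and its gradient vanish. Every other affected term has a factor that vanishes near the query.

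Consider an auxiliary run that answers query $t$ using $F^{[j_t]}$. Its answers do not involve $v_i$ while $j_t<i$. For $y_i$ independent of $v_i$, the spherical cap bound gives

$$\mathbb P(s_i\ge0)\le\mathbb P(v_i\cdot y_i>\|y_i\|/2)\le e^{-d_0/8}.$$

Choose $d_0$ with $(T+1)Je^{-d_0/8}\le1/20$, and take a union bound over the queries and the output. Except with probability $1/20$, the real and auxiliary runs coincide, and success requires hitting every $u_j$. A server with success probability $3/4$ thus hits each $u_j$ with probability at least $0.7$.

**Step 5: each visit is expensive.** Call a query *$j$-local* if $|\xi-10\ell j|\le6\ell$. Only such queries have answers depending on $u_j$. Each query is local for at most two indices.

Condition on all hidden variables except $u_j$. Deleting $B_j$ does not change the run before its first hit of $u_j$. After this deletion, compare with the reference function in which $u_j$ is also replaced by $10\ell je_1$ in $\gamma$.

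The two $y$-gradients are identical. The scaled $x$-gradients differ by $O(\varepsilon)$, and only at $j$-local queries. Lemma 1 gives $H^2\le CN\varepsilon^2$ for each such query.

In the reference run, the first $n$ local queries hit $u_j$ with probability at most $n(\sqrt2/\ell)^r\le0.1$. For small $c_1$, Lemma 2 bounds the corresponding real probability by $0.2$. With probability at least $1/2$, the server therefore makes at least $n+1$ queries that are $j$-local. Summing over $j$ gives

$$T\ge\frac{J(n+1)}4\ge c\,\varepsilon^{-1-1/p}(n+1)^{1-1/r}.\qquad∎$$

### E. Proof of Theorem 3

For $N=1$, use $w_{t+1}=w_t-\eta g_t$ with $\eta=\mu_c/(\mu_c^2+\sigma_c^2)$. The conditional expected decrease of $f$ is at least $\eta\mu_c\|\nabla f(w_t)\|^2/2$. Summing and applying Markov's inequality to a random iterate proves the first bound.

For general $N$, let $\hat g(w)$ be a fresh observation at $w$ divided by $\mu_c$. It is unbiased, with variance at most $C/N$.

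Fix $\omega\in(0,1)$. Let $b_0,\dots,b_p$ be the Lagrange weights that evaluate at 1 a polynomial given at the nodes $i/\omega$, $0\le i\le p$. Then

$$b_0=\prod_{i=1}^p(1-\omega/i)\in[0,1-\omega],\qquad|b_i|\le C\omega\quad(i\ge1).$$

Start at $w_0=0$, with $m_0$ the average of $\lceil1/\omega\rceil$ observations $\hat g(0)$. With the convention $0/0=0$, iterate

$$w_{t+1}=w_t-\eta\frac{m_t}{\|m_t\|},\qquad m_{t+1}=b_0m_t+\sum_{i=1}^pb_i\,\hat g\Big(w_t+\frac i\omega(w_{t+1}-w_t)\Big).$$

The map $s\mapsto\nabla f(w_t+s(w_{t+1}-w_t))$ differs from its Taylor polynomial of degree $p-1$ at 1 by at most $\eta^p|s-1|^p$. Its interpolation error is therefore at most $C\eta^p\omega^{1-p}$.

At each step, the error $e_t=m_t-\nabla f(w_t)$ is multiplied by $b_0$. It then receives this bias and a martingale difference of variance at most $C\omega^2/N$. Summing the geometric series gives

$$\mathbb E\|e_t\|\le C\sqrt{\omega/N}+C(\eta/\omega)^p .$$

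Choose $\omega=c\min\{1,N\varepsilon^2\}$ and $\eta=c\min\{\varepsilon,\omega\varepsilon^{1/p}\}$, so that $\mathbb E\|e_t\|\le\varepsilon/32$ and $\eta\le\varepsilon/8$. Smoothness gives

$$f(w_{t+1})\le f(w_t)-\eta\|\nabla f(w_t)\|+2\eta\|e_t\|+\eta^2/2 .$$

After $K=\lceil8/(\eta\varepsilon)\rceil$ steps, a uniformly random iterate has expected gradient norm at most $\varepsilon/4$. It therefore succeeds with probability at least $3/4$. The number of rounds is

$$pK+\lceil1/\omega\rceil\le C\big(\varepsilon^{-2}+\varepsilon^{-3-1/p}/N\big).\qquad∎$$
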